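\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{d_{\mathrm{KL}}}
\newcommand{\sqhell}{d_{\mathrm{H}}^2}
\newcommand{\Ins}{\mathrm{In}}
\newcommand{\Outs}{\mathrm{Out}}
\newcommand{\inl}{\mathrm{inl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathrm{loss}}

\title{Properly learning bounded-degree polytrees with unknown skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that discrete polytrees of bounded in-degree can be properly learned in polynomial time from a nearly optimal number of samples, with no knowledge of the graph.
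\citet{CYBC24} obtained such a guarantee when the underlying undirected graph (the skeleton) is part of the input.
We remove this requirement and put no distributional assumption in its place.
From $\tilde O\big(n(|\Sigma|^{d+1}+\log(1/\delta))/\eps\big)$ samples of any $d$-polytree distribution on $\Sigma^n$, our algorithm finds, with probability $1-\delta$, a $d$-polytree distribution within KL divergence $\eps$.
Its running time is polynomial for every fixed $d$.
\end{abstract}

\section{Introduction}

A \emph{Bayesian network} (Bayes net) describes a distribution on $n$ variables by a directed acyclic graph (DAG) and one conditional probability table per vertex.
If the DAG is available and its in-degrees are small, the tables are easy to estimate.
The computational difficulty in learning a Bayes net lies in finding a suitable DAG.

A \emph{$d$-polytree} is a DAG of in-degree at most $d$ whose \emph{skeleton}, the graph obtained by forgetting directions, is a forest.
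For $d=1$, the spanning tree algorithm of \citet{CL68} finds a maximum likelihood graph, and its finite-sample behavior was analyzed by \citet{BGPTV23}.
For $d=2$, maximizing the likelihood on arbitrary data is already NP-hard \citep{Das99}.
This leaves the \emph{realizable} problem, in which the samples come from some $d$-polytree.

\citet{CYBC24} solved the realizable problem when the true skeleton is supplied.
Over an alphabet $\Sigma$, their algorithm reaches KL divergence $\eps$ with $\tilde O(n|\Sigma|^{d+1}\log(1/\delta)/\eps)$ samples, in time polynomial in the sample size, $|\Sigma|^d$ and $n^d$.
They can also recover the skeleton, provided that the pairwise mutual informations are separated by a gap.
Simple polytrees have no such gap.
If a variable is the parity of two independent fair bits, then the three variables are pairwise independent.
If a variable has a nearly exact copy, then the samples may not reveal which of the two is the parent of a third.
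\emph{Can one efficiently find an accurate $d$-polytree even when the skeleton is neither given nor identifiable?}

\paragraph{Contributions.}
We answer this question affirmatively.

\begin{theorem}\label{thm:main}
Let $P$ be a distribution on $\Sigma^n$ that is Markov with respect to an unknown $d$-polytree, and let $\eps,\delta\in(0,1)$.
There is an algorithm that takes $d$, $\delta$ and
\[
m=\tilde O\left(\frac{n\,\big(|\Sigma|^{d+1}+\log(1/\delta)\big)}{\eps}\right)
\]
samples from $P$, and returns a $d$-polytree distribution $\hat P$ satisfying $\kl(P\,\|\,\hat P)\le\eps$ with probability at least $1-\delta$.
Its running time is $n^{O(d)}\cdot\mathrm{poly}(m,|\Sigma|^d)$.
\end{theorem}

Thus the conclusion of the main theorem of \citet{CYBC24} holds without the skeleton.
The learner is proper in the strict sense: its output is a single polytree on the original variables, with the same in-degree bound.
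We assume no faithfulness, positivity, gap, or bound on out-degrees.
The sample size is optimal up to logarithmic factors for constant $\delta$, even among learners that know the DAG (Theorem~\ref{thm:lower}).
The price of not knowing the skeleton is a much larger constant in the exponent of $n^{O(d)}$.

\subsection{Overview of algorithm}

The algorithm has three phases.
In the first, for each vertex $u$ and each of $O(\log n)$ thresholds, it partitions the variables into groups that appear nearly independent given $u$.
The test statistic is the increase in conditional entropy caused by replacing one parent of a vertex with $u$.
Each entropy in this statistic involves at most $d+1$ variables.

Call a vertex set \emph{simple} if it is obtained from these partitions by $O(d)$ set operations.
There are $n^{O(d)}$ simple sets.
The second phase is a dynamic program over simple sets.
It finds a polytree whose likelihood is at least that of every \emph{admissible} polytree, meaning one that can be assembled from simple sets with only $O(d)$ vertices sending arcs across the boundary of each set.
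The third phase estimates the tables.

\subsection{Overview of structural result}

We do not show that the true polytree is admissible.
We show that it becomes admissible after some arcs are deleted and others have their tails moved to an ancestor.
These changes always preserve the class of $d$-polytrees, and we use them only when they lose little information.

The obstacle is sampling noise.
With exact statistics, the groups defined by successive vertices of a directed path are nested.
With noise of order $\eta$, a vertex near the threshold may leave and re-enter a group many times, and then the groups do not fit together.
Raising the threshold by $\eta$ at each vertex restores nesting, but it can lose $n\eta$ per arc and hence a factor $n$ in sample size.
We instead use two nested balanced decompositions of the true tree, and move the thresholds once per level of recursion.
Nesting then lets us discard most of the earlier constraints, so all sets stay simple.
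The loss is $O(\eta\log n)$ per arc.

\subsection{Other related work}

\citet{RP87} recover non-degenerate polytrees from exact statistics.
Finite-sample structure recovery is known under identifiability or strong faithfulness conditions \citep{GA21,WGTAB24,GWA25}, with sample sizes that depend on the corresponding gaps.
\citet{BGJSV24} extend the known-skeleton result to agnostic learning and to chordal skeletons.
They also treat unknown graphs that are trees or whose moral graph has a bounded vertex cover.
The factor graph learner of \citet{AKN06} needs bounded total degree and does not return a polytree.
For arbitrary scores and constant $d$, \citet{HSS26} find an optimal $d$-polytree in time close to $2^n$, and a multiplicative $(d+1)$-approximation in polynomial time.
A multiplicative guarantee on the score does not make the KL divergence small.

The closest methods are those of \citet{NB04} and \citet{CG07} for graphical models of bounded treewidth, which build on the dynamic program of \citet{ACP87}.
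From them we take the idea of running a dynamic program over conditionally independent groups.
Finding the groups by tests on few variables is due to Chechetka and Guestrin.
Their polynomial-time guarantee assumes strong dependence inside cliques, and their output is a junction tree.
Our decompositions alternate between balancing size and balancing the boundary, a standard device in tree algorithms; see, e.g., \citet{AHLT05} for balanced decompositions with small boundaries.

\subsection{Outline of paper}

Section~\ref{sec:prelim} sets up notation.
Section~\ref{sec:algo} gives the algorithm and derives Theorem~\ref{thm:main} from a sequence of lemmas.
The central one is proved in Section~\ref{sec:structure}, and the others in the appendix.
Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries and tools from previous work}\label{sec:prelim}

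\subsection{Preliminary notions and notation}

The vertex set is $V$, with $|V|=n$, $1\le d<n$ and $|\Sigma|\ge2$.
We identify vertices with their random variables.
The symbol $\bot$ denotes an additional constant variable, so conditioning on $\bot$ has no effect.
Logarithms are natural unless a base is shown.
The notation $\tilde O(f)$ hides a fixed power of $\log f$.
In Theorem~\ref{thm:main} this includes a fixed power of $d$, since $d=O(\log|\Sigma|^{d+1})$.

\subsection{Probability distribution definitions}

We write $H$ for entropy, $I$ for mutual information, $P_A$ for the marginal of $P$ on $A\subseteq V$, and
\[
\kl(P\,\|\,Q)=\sum_\omega P(\omega)\log\frac{P(\omega)}{Q(\omega)},\qquad
\sqhell(P,Q)=\frac12\sum_\omega\Big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\Big)^2 .
\]
Recall that $d_{\mathrm H}$ is a metric and $2\sqhell\le\kl$.
For a DAG $G$ with parent sets $\pi_G(x)$, let $P_G=\prod_xP(x\mid\pi_G(x))$.
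Then $P$ is \emph{Markov} with respect to $G$ if $P=P_G$, and in general
\begin{equation}\label{eq:kl}
\kl(P\,\|\,P_G)=\sum_{x\in V}H(x\mid\pi_G(x))-H(V).
\end{equation}
The empirical distribution of the $m$ samples is $\bar P$, and $\hat H$ denotes entropy under $\bar P$.
We put $\loss(G)=\sum_x\hat H(x\mid\pi_G(x))$.
The method of types \citep[Section~11.2]{CT06} gives
\begin{equation}\label{eq:types}
\Pr\big[\kl(\bar P_A\,\|\,P_A)>\beta\big]\le(m+1)^{|\Sigma|^{|A|}}\exp(-m\beta)\qquad\text{for all }\beta>0 .
\end{equation}

\begin{definition}[Local term]
A \emph{local term} is a function on the support of $P$ of the form $\Lambda=\log\frac{P(x\mid B)}{P(x\mid C)}$, where $C\subseteq B\subseteq V\setminus\{x\}$ and $|B|\le2d$.
Its mean is $\E\Lambda=I(x;B\mid C)\ge0$.
Its average over the samples is denoted by $\bar\Lambda$.
\end{definition}

\subsection{Graphical notions}

Fix a $d$-polytree $G^*$ with respect to which $P$ is Markov, and write $\pi=\pi_{G^*}$.
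We may assume that $G^*$ is connected, because we can add an arc from one component to a parentless vertex of another.
Arcs, paths and connected sets refer to $G^*$ unless we say otherwise, and paths need not be directed.
A \emph{boundary arc} of a set has exactly one end in it.

We write $u\preceq v$ if there is a directed path, possibly empty, from $u$ to $v$.
The \emph{branches} of $u$ are the components of $G^*-u$.
An \emph{in-branch} contains a parent of $u$ and an \emph{out-branch} contains a child.
Their respective unions are $\Ins(u)$ and $\Outs(u)$, and we set $\Outs(\bot)=V$.
Deleting an arc $e=(p\to x)$ leaves a \emph{tail side} $V_e^-\ni p$ and a \emph{head side} $V_e^+\ni x$.
Tail sides, and in particular in-branches, are closed under taking ancestors.
A vertex $u$ is \emph{upstream} of $e$ if $u\preceq p$.

We use three standard consequences of the Markov property \citep{Lau96}.
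A vertex is independent of its non-descendants given its parents.
Disjoint ancestor-closed sets are independent.
Separation in the \emph{moral graph}, in which each family $\{x\}\cup\pi(x)$ is made a clique, implies conditional independence.

Finally, a tree with nonnegative vertex weights has a \emph{centroid}: a vertex whose removal leaves components of at most half the total weight.
Weights are $1$ unless specified.

\section{Recovering a good polytree given only a degree bound}\label{sec:algo}

\subsection{Algorithm}

Set $L=2\lfloor\log_2n\rfloor+2$, $J=12L$, $\kappa=4+2\log(m|\Sigma|)$, $s=\log(3(n+1)^{4d+1}/\delta)$, and
\begin{equation}\label{eq:beta}
\beta=\frac{|\Sigma|^{d+1}\log(m+1)+12J\kappa(s+1)}{m},\qquad \eta=16\beta .
\end{equation}
For $u\in V\cup\{\bot\}$ and distinct $p,x\in V\setminus\{u\}$, let
\[
\hat w_u(p,x)=\max_{Z\subseteq V\setminus\{p,x\},\ |Z|\le d-1}\ \Big(\hat H(x\mid Z,u)-\hat H(x\mid Z,p)\Big).
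\]
For $1\le j\le J$, join $p$ and $x$ whenever $\hat w_u(p,x)>(j-\frac12)\eta$.
Let $\Pi_u^j$ be the partition of $V$ into the connected components of the resulting undirected graph.
Note that $\{u\}$ is a block if $u\in V$.

Order the blocks of each partition arbitrarily.
An \emph{interval} is a union of consecutive blocks of one partition.
A set is \emph{simple} if it is given by an expression in $\cup$, $\cap$ and $\setminus$ with at most $50d$ occurrences of intervals.
There are $n^{O(1)}$ intervals, so the simple sets can be listed in time $n^{O(d)}$.

A \emph{state} is a triple $(W,B,\rho)$, where $W$ is a nonempty simple set, $B\subseteq V$ has at most $d+10$ elements, and $\rho$ is a partition of $B$.
A \emph{solution} for this state is a $d$-polytree $F$ on $W\cup B$ whose arcs all have their heads in $W$ and whose connected components induce the partition $\rho$ on $B$.
Its loss is $\sum_{x\in W}\hat H(x\mid\pi_F(x))$.

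\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Learning a $d$-polytree with unknown skeleton}\label{alg:main}
\KwIn{$m$ samples, in-degree bound $d$, failure probability $\delta$}
\textbf{Phase 1.} Compute the partitions $\Pi_u^j$ and list the simple sets.\;
\textbf{Phase 2.} Visit the states $(W,B,\rho)$ in order of increasing $|W|$.
If $|W|=1$, store a solution of least loss, if there is one.
Otherwise, consider all unions $F_1\cup F_2$ in which $F_i$ is stored at a state with first component $W_i$ and $W=W_1\,\dot\cup\,W_2$.
Among those that are solutions for $(W,B,\rho)$, if any, store one of least loss.\;
Let $\hat G$ be the graph stored at $(V,\emptyset,\emptyset)$, or the empty graph if there is none.\;
\textbf{Phase 3.} For each $x$, put $A=\{x\}\cup\pi_{\hat G}(x)$ and $Q^x=(1-\frac1m)\bar P_A+\frac1m\mathrm{Unif}(\Sigma^A)$.\;
\Return{$\hat P=\prod_xQ^x(x\mid\pi_{\hat G}(x))$}
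\end{algorithm}

There are $n^{O(d)}$ states, so Algorithm~\ref{alg:main} has the claimed running time.\footnote{All comparisons can be made exactly. Each $\exp(m\hat H)$ is a rational number with $O(m\log m)$ bits. The analysis allows $\beta$ to be increased by a constant factor, so we may take $m\beta$ to be an integer multiple of $\log2$.}
It always returns a $d$-polytree distribution.

\subsection{Analysis}

All of the probability in the analysis is contained in the first lemma.
Put $\gamma=1/(4J)$.
As in \citet{BGPTV23}, the rate $1/\eps$ comes from allowing a multiplicative error.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, both of the following hold:
\begin{itemize}
\item[(E1)] $\kl(\bar P_A\,\|\,P_A)\le\beta$ for every $A\subseteq V$ with $|A|\le d+1$;
\item[(E2)] $|\bar\Lambda-\E\Lambda|\le\gamma\,\E\Lambda+\beta$ for every local term $\Lambda$.
\end{itemize}
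\end{lemma}

We assume (E1) and (E2) from now on.
For an arc $e=(p\to x)$ and $u\in V$, define the \emph{costs}
\[
c_\bot(e)=I(p;V_e^+),\qquad
c_u(e)=\begin{cases}I(p;V_e^+\mid u)&\text{if $u$ is upstream of $e$,}\\ c_\bot(e)&\text{otherwise,}\end{cases}
\]
and the \emph{gain} $g_u(e)=c_\bot(e)-c_u(e)$.
The costs measure the information lost by deleting $e$, or by moving its tail to $u$.

\begin{lemma}\label{lem:cost}
Let $e=(p\to x)$ be an arc.
\begin{itemize}
\item[(a)] $c_p(e)=0$, and $c_u(e)\le c_\bot(e)$ for all $u$. If $v\preceq u\preceq p$, then $c_u(e)\le c_v(e)$.
\item[(b)] If $u$ is upstream of $e$, and either $e'=e$ or $x$ is upstream of $e'$, then $g_u(e')\le g_u(e)$.
\item[(c)] If $u$ and $v$ are upstream of $e$ and $\preceq$-incomparable, then $g_u(e)+g_v(e)\le c_\bot(e)$. Equivalently, $g_v(e)\le c_u(e)$.
\item[(d)] If $u\in V\cup\{\bot\}$, $x\in\Outs(u)$ and $Z=\pi(x)\setminus\{p\}$, then $c_u(e)=I(V_e^-;V_e^+\mid u)=I(x;p\mid Z,u)$ and $I(x;u\mid Z,p)=0$.
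\end{itemize}
\end{lemma}

Phase 1 finds the arcs of small cost, in the following sense.

\begin{lemma}\label{lem:partition}
Let $u\in V\cup\{\bot\}$, let $1\le j\le J$, and let $e$ be an arc with head in $\Outs(u)$.
\begin{itemize}
\item[(P1)] If $c_u(e)>j\eta$, then both ends of $e$ lie in one block of $\Pi_u^j$.
\item[(P2)] If $c_u(e)\le(j-1)\eta$, then no block of $\Pi_u^j$ meets both $V_e^-$ and $V_e^+$.
\end{itemize}
\end{lemma}

We next describe the graphs with which Phase 2 competes.
A \emph{hierarchy} is a rooted binary tree of nonempty sets whose root is $V$, whose leaves are singletons, and in which every inner node is the disjoint union of its two children.
For a DAG $G$, let $\partial_G(W)$ be the set of tails of the arcs of $G$ that have exactly one end in $W$.

\begin{definition}[Admissible polytree]
A $d$-polytree $G$ is \emph{admissible} if there is a hierarchy in which every node $W$ is simple and satisfies $|\partial_G(W)|\le d+10$.
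\end{definition}

\begin{lemma}\label{lem:dp}
Every admissible $d$-polytree $G$ satisfies $\loss(\hat G)\le\loss(G)$.
\end{lemma}

\begin{lemma}[Key structural lemma]\label{lem:structure}
There is an admissible $d$-polytree $G'$ with $\kl(P\,\|\,P_{G'})\le nJ\eta$.
\end{lemma}

The last two lemmas pass from empirical loss to KL divergence, and from the graph to the tables.

\begin{lemma}\label{lem:select}
If $G$ and $G'$ are $d$-polytrees with $\loss(G)\le\loss(G')$, then
\[
\kl(P\,\|\,P_G)\le2\,\kl(P\,\|\,P_{G'})+O(nd\beta\log n).
\]
\end{lemma}

\begin{lemma}\label{lem:tables}
$\kl(P\,\|\,\hat P)\le\kl(P\,\|\,P_{\hat G})+O\big(n\beta\log(m|\Sigma|^{d+1})\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:event}, and take $G'$ from Lemma~\ref{lem:structure}.
Lemma~\ref{lem:dp} gives $\loss(\hat G)\le\loss(G')$.
Since $J\eta=O(\beta\log n)$, Lemmas~\ref{lem:select} and~\ref{lem:tables} yield
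\[
\kl(P\,\|\,\hat P)=O\Big(n\beta\,\big(d\log(n|\Sigma|)+\log m\big)\Big).
\]
By \eqref{eq:beta}, the right side is at most $n(|\Sigma|^{d+1}+\log(1/\delta))/m$ times a fixed polynomial in $d$ and $\log(nm|\Sigma|)$.
It is therefore at most $\eps$ for $m$ as in the theorem.
\end{proof}

\section{Existence of a good admissible polytree}\label{sec:structure}

This section proves Lemma~\ref{lem:structure}.
The construction uses $G^*$ and belongs to the analysis only.
It is deterministic, and relies on the samples only through (P1) and (P2).

\subsection{Anchors and cells}

We will give each arc $e$ an \emph{anchor} $a(e)$, which is either $\bot$ or a vertex upstream of $e$.
The graph $G'$ is obtained by deleting $e$ in the first case and moving its tail to $a(e)$ in the second.

\begin{lemma}\label{lem:anchor}
For any choice of anchors, $G'$ is a $d$-polytree and $\kl(P\,\|\,P_{G'})\le\sum_ec_{a(e)}(e)$.
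\end{lemma}
\begin{proof}
In-degrees do not increase, and a topological order of $G^*$ is also one of $G'$.
The parents of $x$ in $G'$ lie in distinct in-branches of $x$ in $G^*$.
Suppose that the skeleton of $G'$ has a cycle, and let $x$ be its last vertex in the order.
The rest of the cycle joins two $G'$-parents of $x$.
Each arc on it expands to a directed path of $G^*$ on vertices earlier than $x$.
This joins two branches of $x$ while avoiding $x$, which is impossible.

Let $e_i=(p_i\to x)$, $i=1,\dots,k$, be the arcs into $x$, and let $a_i$ be their anchors.
Anchors are non-descendants of $x$, so
\[
H(x\mid\pi_{G'}(x))-H(x\mid\pi(x))=\sum_iI(x;p_i\mid p_1,\dots,p_{i-1},a_1,\dots,a_k)\le\sum_iI(p_i;V_{e_i}^+\mid a_i).
\]
The inequality is the chain rule, because $x$ and all conditioning vertices other than $a_i$ lie in $V_{e_i}^+$.
Now sum over $x$ and use \eqref{eq:kl}.
\end{proof}

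Let $U\subseteq V$ and $1\le j\le4L$.
An arc $e$ is \emph{$(U,j)$-cheap} if $c_\bot(e)\le3j\eta$ or $c_u(e)\le j\eta$ for some $u\in U$.
Its \emph{witness} is $\bot$ if the first condition holds, and otherwise is some such $u$.
A witness $u\neq\bot$ has $c_u(e)<c_\bot(e)$, so it is upstream of $e$.

Arcs leaving $u$ have $c_u=0$.
By (P2), a block of $\Pi_u^j$ that meets $\Outs(u)$ therefore lies within one out-branch of $u$.
For $y\in\bigcap_{u\in U}\Outs(u)$, the \emph{$(U,j)$-cell} of $y$ is the intersection of the blocks containing $y$ in $\Pi_\bot^{3j}$ and in $\Pi_u^j$ for $u\in U$.
We call $j$ its \emph{level}.
A cell need not be connected.
From (P1) and (P2), respectively, we get:
\begin{itemize}
\item[(C1)] Every boundary arc of a $(U,j)$-cell is $(U,j)$-cheap.
\item[(C2)] For $j\ge2$, an arc $e$ on the path between two vertices of a $(U,j)$-cell has $c_\bot(e)>(3j-1)\eta$ and is not $(U,j-1)$-cheap.
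\end{itemize}

To \emph{split} a set along a partition is to replace it by its nonempty intersections with the blocks.
Within a hierarchy we do this by removing the blocks in order, so every node created is the intersection of the set with one interval.

We begin by splitting $V$ along $\Pi_\bot^{6L}$ into $(\emptyset,2L)$-cells, and then process cells recursively.
In the next three subsections, $W$ is a $(U,j)$-cell with
\begin{equation}\label{eq:invariant}
|U|\le5,\qquad 2L\le j\le4L-2 .
\end{equation}
Processing $W$ selects a set $R\subseteq W$, anchors all arcs with head in $R$, and partitions $W\setminus R$ into \emph{child cells} of level $j+2$.

\subsection{The spine of a cell}

First choose a target $t\in W$.
If $|U|\le4$, let $t$ be a centroid of a largest connected component of $W$.
Every connected subset of $W\setminus\{t\}$ then has at most $|W|/2$ vertices.
If $|U|=5$, let $z$ be a centroid of $G^*$ with weight $1$ on $U$ and $0$ elsewhere, so that each branch of $z$ has at most two members of $U$.
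Take $t=z$ if $z\in W$, and any $t\in W$ otherwise.

Let $K$ be the set of vertices that have a directed path to $t$ inside $W$.
For $u\in K\setminus\{t\}$, let $e_u$ be the last arc on this path with $c_u(e_u)\le2L\eta$.
It exists because the first arc has cost $0$.
Let $\sigma(u)$ be the head of $e_u$.
Scan $K$ in topological order, and call a vertex \emph{live} unless it is an interior vertex of the path from $u$ to $\sigma(u)$ for some live $u$.
In particular, $t$ is live.

If $x$ is live and $p\in W$ is a parent of $x$, then $e_u=(p\to x)$ for some live $u$.
Indeed, take $u=p$ if $p$ is live, and otherwise take a live $u$ whose path to $\sigma(u)$ has $p$ in its interior.
This path contains $p\to x$, and it ends at $x$ because $x$ is live.

The \emph{spine} $R$ is generated from $\{t\}$ as follows.
For each $x\in R$ and each parent $p\in W$ of $x$, choose one live $u$ with $e_u=(p\to x)$, add it to $R$, and make it the anchor of $p\to x$.
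If instead $p\notin W$, then $p\to x$ is $(U,j)$-cheap by (C1), and we anchor it at its witness.
Every anchor assigned here has cost at most $3j\eta\le J\eta$.

The links $u\mapsto\sigma(u)$ make $R$ a tree with root $t$.
Each $x\in R$ has at most $d$ predecessors in this tree, and they lie in distinct in-branches of $x$.
Write $R_u$ for the subtree with root $u$.
For $u\in R\setminus\{t\}$ and $v\in R$,
\begin{equation}\label{eq:order}
v\in R_u\iff v\preceq u\iff v\in V^-_{e_u}.
\end{equation}
The forward implications are clear.
If $v\notin R_u$, let $w$ be the first of $\sigma(u),\sigma^2(u),\dots$ with $v\in R_w$.
Then $V_{e_u}^-$ lies in one in-branch of $w$, while $v$ equals $w$ or lies in another.
This proves \eqref{eq:order}.
It also shows that the path between two incomparable spine vertices consists of two directed paths that meet at a spine vertex.

For $1\le i\le2L$ and $u\in R\setminus\{t\}$, let $T_i(u)$ be $W$ minus the block of $\Pi_u^i$ containing $t$.
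Put $T_i(t)=W$.
These sets have short descriptions, and the next lemma shows that they behave like the subtrees $R_u$.

\begin{lemma}\label{lem:spine}
Let $u,v\in R$ and $1\le i,i'\le2L$.
\begin{itemize}
\item[(a)] If $v\preceq u$ and $i<i'$, then $T_i(v)\subseteq T_{i'}(u)$.
\item[(b)] If $u$ and $v$ are incomparable, then $T_i(u)\cap T_{i'}(v)=\emptyset$.
\item[(c)] $T_i(u)\cap R=R_u$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $u\ne t$.
For $y\in W$, let $\mu_u(y)$ be the minimum of $c_u$ on the path from $y$ to $t$, with $\mu_u(t)=\infty$.
Then
\begin{equation}\label{eq:sandwich}
\mu_u(y)\le(i-1)\eta\ \Longrightarrow\ y\in T_i(u)\ \Longrightarrow\ \mu_u(y)\le i\eta .
\end{equation}
To see this, suppose first that the path contains $u$.
It then contains an arc leaving $u$, so $\mu_u(y)=0$ and (P2) gives $y\in T_i(u)$.
Otherwise the path lies in $\Outs(u)$, and (P1) and (P2) apply to all of its arcs.

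(a) By \eqref{eq:sandwich}, it suffices to show that $\mu_u(y)\le\mu_v(y)$.
This is clear if the path contains $u$.
If not, let $e$ be an arc on it.
If $v$ is upstream of $e$, then the directed path from $v$ to $e$ passes through $u$.
If $v$ is not upstream of $e$, then $c_v(e)=c_\bot(e)$.
In both cases Lemma~\ref{lem:cost}(a) gives $c_u(e)\le c_v(e)$.

(b) Suppose that $y$ lies in both sets.
Its path to $t$ has arcs $e,e'$ with $c_u(e),c_v(e')\le2L\eta$.
By (C2) and $j\ge2L$, every arc of the path has $c_\bot>4L\eta$.
Hence $u$ is upstream of $e$, $v$ is upstream of $e'$, and $g_u(e),g_v(e')>2L\eta$.
By symmetry, assume that $e=e'$ or that $e$ is nearer to $t$.

If $t\in V_e^+$, then $e$ lies on the directed path from $u$ to $t$, no later than $e_u$.
The tail of $e'$ is then in $V_e^-\subseteq V_{e_u}^-$, and so is its ancestor $v$.
This contradicts \eqref{eq:order}.
If $t\in V_e^-$, then $v\in V_e^-$, while the head of $e'$ is in $V_e^+$.
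The directed path from $v$ that ends with $e'$ therefore contains $e$.
Lemma~\ref{lem:cost}(b,c) gives $g_v(e')\le g_v(e)\le c_u(e)\le2L\eta$, again a contradiction.

(c) If $v\in R_u$, then the path from $v$ to $t$ contains $u$, so $v\in T_i(u)$.
If $v$ is incomparable with $u$, then $v\in T_i(v)$, and (b) gives $v\notin T_i(u)$.
In the remaining case, \eqref{eq:order} shows that $v$ lies after $e_u$ on the path from $u$ to $t$.
Thus $\mu_u(v)>2L\eta$ and $v\notin T_i(u)$.
\end{proof}

\subsection{Decomposing the spine}

For a connected subset $S$ of the tree $R$, let $r(S)$ be its vertex nearest to $t$.
Let $\inl(S)$ be the set of its \emph{inlets}, the vertices $a\in R\setminus S$ with $\sigma(a)\in S$.
Thus $S=R_{r(S)}\setminus\bigcup_{a\in\inl(S)}R_a$.

We define \emph{segments} recursively, starting with $R$ at depth $0$.
In a segment $S$ we choose a vertex $v_S$, and the components of $S-v_S$ in the tree $R$ are the \emph{subsegments} of $S$.
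There are at most $d+1$ of them.
If $S$ has at most two inlets, $v_S$ is a centroid of $S$.
If it has three, $v_S$ is a centroid for the weights that count each inlet $a$ at $\sigma(a)$.
A subsegment can acquire only one new inlet, namely $v_S$.
So it has at most three inlets in the first case and at most two in the second.
Sizes therefore halve at least once in every two steps, and all depths are at most $2\lfloor\log_2n\rfloor+1=L-1$.

To a segment $S$ of depth $\ell$ we associate the set
\[
W(S)=T_{L-\ell}(r(S))\setminus\bigcup_{a\in\inl(S)}T_{L+\ell}(a).
\]
The two thresholds move in opposite directions, so that these sets shrink with depth.
We have $W(R)=W$, and $W(S)\cap R=S$ by Lemma~\ref{lem:spine}(c).

\begin{lemma}\label{lem:segments}
The sets $W(S')$, for $S'$ a subsegment of $S$, are disjoint subsets of $W(S)$.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:spine}(a,b) throughout.
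First, $T_{L-\ell-1}(r(S'))\subseteq T_{L-\ell}(r(S))$.
Let $a\in\inl(S)$.
If $a$ is incomparable with $r(S')$, then $T_{L+\ell}(a)$ misses $W(S')$.
Otherwise $a\in R_{r(S')}\setminus S'$, so $a\preceq a'$ for an inlet $a'$ of $S'$.
Then $T_{L+\ell}(a)\subseteq T_{L+\ell+1}(a')$, which also misses $W(S')$.
Hence $W(S')\subseteq W(S)$.

Let $S''$ be another subsegment.
If the two roots are incomparable, then $W(S')$ and $W(S'')$ are disjoint.
Otherwise, say, $r(S'')\preceq a'$ for an inlet $a'$ of $S'$.
Then $W(S'')\subseteq T_{L+\ell+1}(a')$, which misses $W(S')$.
\end{proof}

Define the \emph{remainder} $D(S)$ and the set $Q(S)$ of \emph{terminals} of $S$ by
\begin{align*}
D(S)&=W(S)\setminus\Big(\{v_S\}\cup\bigcup_{S'}W(S')\Big),\\
Q(S)&=\{r(S),v_S\}\cup\inl(S)\cup\{u\in R:\sigma(u)=v_S\},
\end{align*}
where $S'$ ranges over the subsegments of $S$.
The remainders partition $W\setminus R$.
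The set $Q(S)$ has at most $d+5$ elements, and contains the roots and inlets of $S$ and of its subsegments.

We claim that
\begin{equation}\label{eq:cheap}
\text{every boundary arc of $D(S)$ is $(U\cup Q(S),j)$-cheap.}
\end{equation}
Such an arc is a boundary arc of one of the sets from which $D(S)$ is built.
These are $W$, the singleton $\{v_S\}$, and blocks containing $t$ of partitions $\Pi_u^i$ with $u\in Q(S)\setminus\{t\}$ and $i\le2L\le j$.
For $W$ use (C1), and for the blocks use (P1).
An arc leaving $v_S$ has $c_{v_S}=0$.
An arc entering $v_S$ is a boundary arc of $W$, or equals $e_u$ for a predecessor $u$ of $v_S$.
This proves \eqref{eq:cheap}.

\subsection{Splitting a remainder into cells}

\begin{lemma}\label{lem:remainder}
At most $d+17$ rounds of splitting divide $D(S)$ into sets, each of which is a $(U',j+2)$-cell for some $U'\subseteq U\cup Q(S)$.
If $|U|\le4$, then $|U'|\le5$ and the cell has at most $|W|/2$ vertices.
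If $|U|=5$, then $|U'|\le4$.
\end{lemma}
\begin{proof}
Write $D=D(S)$ and $X=U\cup Q(S)$, so that $D\cap X=\emptyset$ and $|X|\le d+10$.
For $y\in D$, let $Y(y)$ be its connected component in $D$, and let $X_y=\{u\in X:y\in\Outs(u)\}$.
If $u\in X$ is upstream of an arc with an end in $Y(y)$, then $Y(y)\subseteq\Outs(u)$, since $Y(y)$ is connected and avoids $u$.
In particular, the witness that \eqref{eq:cheap} provides for a boundary arc of $Y(y)$ lies in $X_y\cup\{\bot\}$.

\medskip\noindent\emph{Step 1: cells of level $j+1$.}
Split $D$ along $\Pi_\bot^{3(j+1)}$.
Then visit the vertices of $U$, followed by those of $Q(S)$ in topological order.
On visiting $u$, split along $\Pi_u^{j+1}$ every current piece that is contained in $\Outs(u)$.

We show by induction that when $u$ is visited, each piece is contained in $\Outs(u)$ or disjoint from it.
This holds for $u\in U$, as $W\subseteq\Outs(u)$.
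Let $u\in Q(S)$, and suppose that a piece contains $y\in\Ins(u)$ and $y'\in\Outs(u)$.
The path from $y$ to $y'$ passes through $u\notin D$.
It therefore leaves $Y(y)$ by an arc whose tail is in $\Ins(u)$.
The witness $w$ of this arc is $\bot$ or lies in $X_y\cap\Ins(u)$.
If $w\in Q(S)$, then $w$ is a proper ancestor of $u$, by \eqref{eq:order} or because $u=t$.
In every case, the piece containing $y$ has already been split along the partition belonging to $w$.
By (P2), that split separated $y$ from $y'$, a contradiction.

It follows that the final piece containing $y$ is the intersection of $D$ with the $(X_y,j+1)$-cell of $y$.
The boundary arcs of $Y(y)$ are $(X_y,j)$-cheap, so (C2) places this cell inside $Y(y)$.
Hence the piece is the whole cell.

\medskip\noindent\emph{Step 2: discarding most of $X$.}
Fix a connected component $Y$ of $D$.
The \emph{gate} of a vertex outside $Y$ is the last arc on its path to $Y$.
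Call $u\in X$ \emph{relevant} if some arc $e$ with an end in $Y$ has
\[
c_u(e)\le(j+1)\eta\quad\text{and}\quad c_\bot(e)>3(j+1)\eta .
\]
In this case $u$ is upstream of $e$, so $Y\subseteq\Outs(u)$.
The gate $f$ of $u$ lies on the directed path from $u$ that ends with $e$, and it points into $Y$.
By Lemma~\ref{lem:cost}(b),
\begin{equation}\label{eq:gain}
g_u(f)\ge g_u(e)>2(j+1)\eta .
\end{equation}
For each gate, keep the $\preceq$-maximal vertices among the relevant vertices with that gate.
Let $U'$ be the set of vertices kept.
By Lemma~\ref{lem:cost}(a), every $(X,j+1)$-cheap arc with an end in $Y$ is $(U',j+1)$-cheap.
By (C1), this includes every boundary arc of a piece from Step 1 that lies in $Y$.
By (C2), each such piece is a disjoint union of $(U',j+2)$-cells.
We obtain them in $|U'|+1$ further rounds.

\medskip\noindent\emph{Step 3: bounding $|U'|$.}
Suppose that distinct $u,v\in U'$ have the same gate $f$.
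They are incomparable, so \eqref{eq:gain} and Lemma~\ref{lem:cost}(c) give $c_\bot(f)>4(j+1)\eta$.
By \eqref{eq:cheap}, some $w\in X$ then has $c_w(f)\le j\eta$.
This $w$ is relevant and has gate $f$.
Since $g_u(f)>c_w(f)$, Lemma~\ref{lem:cost}(c) shows that $w$ is comparable with $u$, and maximality gives $w\preceq u$.
Likewise $w\preceq v$.
Thus $u$ and $v$ both lie on the directed path from $w$ to $f$, contradicting their incomparability.
The members of $U'$ therefore have distinct gates.

The path between two members of $U'$ enters $Y$ along one gate and leaves against another.
So two of its arcs have a common head in $Y$.
On a path between two spine vertices, a common head can only be a spine vertex, as noted after \eqref{eq:order}.
Since $Y\cap R=\emptyset$, we get $|U'\cap R|\le1$.

If $|U|\le4$, then $|U'|\le5$, and $|Y|\le|W|/2$ by the choice of $t$.
If $|U|=5$, then $z\notin Y$, so $Y$ lies in one branch of $z$.
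That branch has at most two members of $U$, and all other members share the gate of $z$.
Hence $|U'\cap U|\le3$ and $|U'|\le4$.
The number of rounds is at most $1+(d+10)+6$.
\end{proof}

The cells produced by Lemma~\ref{lem:remainder}, over all segments, are the child cells of $W$.

\subsection{Proof of the key structural lemma}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
By Lemma~\ref{lem:remainder}, cell sizes halve at least once in every two generations.
Every cell thus has recursion depth at most $L-1$ and level at most $2L+2(L-1)$, so \eqref{eq:invariant} is maintained.
Each vertex belongs to exactly one spine, so each arc receives exactly one anchor, of cost at most $J\eta$.
By Lemma~\ref{lem:anchor}, $G'$ is a $d$-polytree with $\kl(P\,\|\,P_{G'})\le nJ\eta$.

The hierarchy follows the construction.
After the initial split of $V$, we divide each $W(S)$ into $D(S)$ and $W(S)\setminus D(S)$.
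We split the former as in Lemma~\ref{lem:remainder}.
From the latter we remove the sets $W(S')$ one at a time, until $\{v_S\}$ is left.
Steps with an empty part are skipped.

\medskip\noindent\emph{All nodes are simple.}
A cell of the recursion is described by at most $6$ intervals, a set $W(S)$ by at most $10$, and $\{v_S\}$ by one.
Hence $D(S)$, and any union of $\{v_S\}$ and sets $W(S')$, needs at most $10(d+2)+1$.
Each round of splitting adds one interval.
The total is at most $11d+38\le50d$.

\medskip\noindent\emph{All boundaries are small.}
In this part, arcs are those of $G'$.
By induction from the bottom of the recursion, an arc with head in a $(U,j)$-cell $W$ has its tail in $W\cup U$.
In particular, no arc joins two initial cells, which settles the nodes of the initial split.
An arc with head in $R$ has its tail in $R\cup U$, and an arc with head in a child cell has its tail in that child or in $R\cup U$.
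By induction from the top, it follows that no arc leaves a cell of the recursion.

Fix a cell $W$.
Arcs inside a child cell do not cross any node created while processing $W$, so we ignore them.
Every other arc with head in $W$ is \emph{owned} by the unique segment $S$ for which the head lies in $\{v_S\}\cup D(S)$.
Its tail is in $U\cup Q(S)$.
We claim that
\begin{equation}\label{eq:boundary}
\partial_{G'}(W(S))\subseteq U\cup\{r(S)\}\cup\inl(S).
\end{equation}
Consider an arc crossing $W(S)$, with owner $S_0$ and tail $u\in Q(S_0)\subseteq S_0\cup\inl(S_0)$.
If $S_0\subseteq S$, then the head is in $W(S)$, so $u\notin S$ and hence $u\in\inl(S)$.
Otherwise the head is outside $W(S)$, so $u\in S$.
If $S_0$ is disjoint from $S$, then $\sigma(u)\in S_0$.
If $S_0\supsetneq S$, then $u=r(S_0)$ or $\sigma(u)=v_{S_0}\notin S$.
Each of these possibilities forces $u=r(S)$, which proves \eqref{eq:boundary}.

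A node created while dividing $W(S)$ is a union of some of the following: the singleton $\{v_S\}$, the sets $W(S')$, and the child cells in $D(S)$.
An arc crossing this node crosses $W(S)$, crosses some $W(S')$, or is owned by $S$.
By \eqref{eq:boundary}, its tail lies in $U\cup Q(S)$, which has at most $d+10$ elements.
Thus $G'$ is admissible.
\end{proof}

\section{Lower bound}\label{sec:lower}

For completeness, we verify that the dependence on $n$, $|\Sigma|^{d+1}$ and $\eps$ is necessary for polytrees.
The argument is standard.
It uses disjoint stars, as suggested by \citet{CYBC24} following \citet{CDKS20}.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/200$, and let $n|\Sigma|^{d+1}/d$ exceed a sufficiently large constant.
Learning $d$-polytree distributions to KL divergence $\eps$ with probability $2/3$ requires $\Omega(n|\Sigma|^{d+1}/(d\eps))$ samples, even if the DAG is given and the output may be any distribution.
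\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Conclusion and discussion}\label{sec:conclusion}

For every fixed $d$, knowing the skeleton is unnecessary for proper learning of $d$-polytrees in polynomial time, and it saves at most logarithmic factors in the number of samples.

Two questions remain.
The first is whether the running time can be reduced to $n^{d+O(1)}$ times a polynomial in $m$ and $|\Sigma|^d$.
We have not tried to minimize the number of simple sets, and the algorithm as stated is not practical.
Some growth of the exponent with $d$ is to be expected, since a noisy parity of $d$ out of $n-1$ independent bits is a $d$-polytree distribution.
The second question concerns distributions that are only close to a polytree.
Our proof uses the exact independences of $G^*$, and we do not know whether a proper learner can efficiently come within a polylogarithmic factor of the best KL divergence.

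\appendix
\section{Deferred proofs}

\subsection{Concentration}

The estimates for log-likelihood ratios used here and in Lemma~\ref{lem:tables} are of a classical kind; compare \citet{WS95}.

\begin{proof}[Proof of Lemma~\ref{lem:event}]
Let $\Lambda=\log\frac{P(x\mid B)}{P(x\mid C)}$ be a local term.
Then $\E\exp(-\Lambda)\le1$ and $\E\exp(\Lambda)\le\E[1/P(x\mid C)]\le|\Sigma|$.
For the nonnegative function $\phi(z)=\exp(-z)-1+z$, the first bound gives $\E\phi(\Lambda)\le\E\Lambda$.
For $|\lambda|\le1/\kappa\le1/4$ and real $z$, we claim that
\[
\exp(\lambda z)-1-\lambda z\le\tfrac12\lambda^2z^2\exp(|\lambda z|)\le3\kappa\lambda^2\phi(z)+\exp(z-\kappa/2).
\]
The first inequality is Taylor's theorem.
For the second there are three cases.
If $z\le0$, comparison of power series gives $\frac12z^2\exp(|z|/4)\le\phi(z)$.
If $0\le z\le\kappa$, use $\phi(z)\ge z^2/(2+z)$ and $\exp(|\lambda z|)\le3$.
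If $z>\kappa$, then $z^2\le32\exp(z/4)$ bounds the middle expression by $\exp(z/2)\le\exp(z-\kappa/2)$.

Since $|\Sigma|\exp(-\kappa/2)\le1/m$, we obtain
\[
\log\E\exp\big(\lambda(\Lambda-\E\Lambda)\big)\le3\kappa\lambda^2\,\E\Lambda+1/m .
\]
Chernoff's bound with $\lambda=\pm\gamma/(3\kappa)$ shows that, except with probability $2\exp(-s)$,
\[
|\bar\Lambda-\E\Lambda|\le\gamma\,\E\Lambda+\frac{3\kappa(s+1)}{\gamma m}\le\gamma\,\E\Lambda+\beta .
\]
By \eqref{eq:types}, (E1) fails for a given set with probability at most $\exp(-s)$.
There are at most $(n+1)^{4d+1}$ local terms and at most that many sets, so a union bound finishes the proof.
\end{proof}

Let $\tilde H(x\mid B)$ be the sample average of $-\log P(x\mid B)$.
For $|B|\le d$, the chain rule for KL divergence and (E1) give
\begin{equation}\label{eq:plugin}
\tilde H(x\mid B)-\hat H(x\mid B)=\kl(\bar P_{B\cup\{x\}}\,\|\,P_{B\cup\{x\}})-\kl(\bar P_B\,\|\,P_B)\in[0,\beta].
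\end{equation}

\subsection{Algorithm analysis}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The two sides of $e$ are independent given $p$.
Hence $g_u(e)=I(u;V_e^+)$ when $u$ is upstream of $e$.

(a) The first two assertions are now clear.
If $v\preceq u\preceq p$, then $v$ is independent of $V_e^+$ given $u$, so $g_v(e)\le g_u(e)$ by data processing.

(b) This follows from $V_{e'}^+\subseteq V_e^+$.

(c) The directed paths from $u$ and $v$ to $p$ first meet at a vertex that has $u$ and $v$ in different in-branches.
So $u$ and $v$ are independent, and $I(u;V_e^+)+I(v;V_e^+)\le I(u,v;V_e^+)\le I(p;V_e^+)$.

(d) Since $x\in\Outs(u)$, the variable $u$ is neither $x$ nor a descendant of $x$.
Thus $I(x;u\mid Z,p)=0$.
The only edges of the moral graph between the two sides join $p$ to $\{x\}\cup Z$, so $I(V_e^-;V_e^+\mid u)=I(p;x,Z\mid u)$.
The set $N=\{y\in V_e^+:x\not\preceq y\}$ is ancestor-closed, and hence independent of $V_e^-$.
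It contains $Z$, and $u\in N\cup V_e^-\cup\{\bot\}$.
Therefore $I(p;Z\mid u)=0$, and $I(p;x,Z\mid u)=I(x;p\mid Z,u)$.

It remains to identify $I(V_e^-;V_e^+\mid u)$ with $c_u(e)$.
This is immediate if $u=\bot$ or $u$ is upstream of $e$.
Otherwise it suffices to show that $u$ is independent of the side not containing it, since conditioning on $u$ then leaves the mutual information unchanged.
We have seen this for $u\in N$.
If $u\in V_e^-$ and $u\not\preceq p$, then $p\in\Outs(u)$, so $u$ and $p$ have no common ancestor.
Hence $I(u;V_e^+)\le I(u;p)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Take any $p,x,Z$ as in the definition of $\hat w_u$, and put $\Delta=\hat H(x\mid Z,u)-\hat H(x\mid Z,p)$.
By \eqref{eq:plugin}, $\Delta$ is within $\beta$ of $\bar\Lambda_1-\bar\Lambda_2$, where
\[
\Lambda_1=\log\frac{P(x\mid Z,p,u)}{P(x\mid Z,u)},\qquad\Lambda_2=\log\frac{P(x\mid Z,p,u)}{P(x\mid Z,p)} .
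\]
These are local terms with means $I_1=I(x;p\mid Z,u)$ and $I_2=I(x;u\mid Z,p)$.
By (E2), $\Delta\le(1+\gamma)I_1+3\beta$, and if $I_2=0$, then also $\Delta\ge(1-\gamma)I_1-3\beta$.
Note that $\gamma J\eta+3\beta=\frac7{16}\eta<\frac12\eta$.

For (P1), let $e=(p\to x)$ and $Z=\pi(x)\setminus\{p\}$.
We have $p\ne u$ because $c_u(e)>0$.
Lemma~\ref{lem:cost}(d) gives $I_1>j\eta$ and $I_2=0$, so $\Delta>(j-\frac12)\eta$.

For (P2), let $p$ and $x$ be any vertices other than $u$ on opposite sides of $e$, in either order.
For every $Z$, the chain rule and Lemma~\ref{lem:cost}(d) give $I_1\le I(V_e^-;V_e^+\mid u)\le(j-1)\eta$.
Thus $\Delta<(j-\frac12)\eta$, and $p$ is not joined to $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Fix a hierarchy showing that $G$ is admissible.
For a node $W$, let $B=\partial_G(W)$, and let $G_W$ be the graph on $W\cup B$ formed by the arcs of $G$ with head in $W$.
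Let $\rho$ be the partition that it induces on $B$.
We show by induction that the state $(W,B,\rho)$ stores a solution of loss at most that of $G_W$.
This is clear at leaves.

Let $W$ have children $W_1,W_2$, with states $(W_i,B_i,\rho_i)$ and stored solutions $F_i$.
The definition of $\partial_G$ gives
\[
(W_1\cup B_1)\cap(W_2\cup B_2)=B_1\cap B_2,\qquad(B_1\cup B_2)\setminus W\subseteq B\subseteq B_1\cup B_2 .
\]
For the equality, note that a vertex of $W_1\cap B_2$ is the tail of an arc from $W_1$ to $W_2$, and so is in $B_1$.

Form a bipartite multigraph on the classes of $\rho_1$ and $\rho_2$, with one edge for each vertex of $B_1\cap B_2$, joining its two classes.
The union of two solutions for these states has no undirected cycle exactly when this multigraph has none.
Here a pair of opposite arcs counts as a cycle.
The multigraph also determines which vertices of $B_1\cup B_2$ are connected in the union.
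Since $G_{W_1}\cup G_{W_2}=G_W$ is a solution for $(W,B,\rho)$, so is $F_1\cup F_2$.
Losses add, which completes the induction.
The root has state $(V,\emptyset,\emptyset)$.
\end{proof}

\subsection{From empirical loss to KL divergence}

\begin{lemma}\label{lem:local}
For every $d$-polytree $G$, the function $\log(P/P_G)$ is a sum of $O(nd\log n)$ local terms on the support of $P$.
\end{lemma}
\begin{proof}
On the support of $P$, define the functions $h(A)=-\log P_A$, $h(A\mid B)=h(A\cup B)-h(B)$, and $\tau(A)=\sum_{a\in A}h(a)-h(A)$.
Then
\[
\log\frac P{P_G}=\Big(\tau(V)-\sum_x\tau\big(\{x\}\cup\pi_G(x)\big)\Big)+\sum_x\tau(\pi_G(x)).
\]
By the chain rule, the last sum consists of at most $n$ local terms.

A \emph{hyperforest} on $S$ is a collection $\mathcal F$ of subsets of $S$, each of size at most $d+1$, whose vertex--set incidence graph is a forest.
We discard singletons, on which $\tau$ vanishes, so $|\mathcal F|\le|S|-1$.
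The families of $G$ form a hyperforest on $V$.
It thus suffices to decompose $\Gamma(S,\mathcal F)=\tau(S)-\sum_{F\in\mathcal F}\tau(F)$.
We do so recursively, for sets $S$ that are connected in $G^*$.

Suppose first that $|S|\le d+1$.
Root each component of the incidence forest at a vertex of $S$, and order $S$ by a traversal from the roots.
Let $B(x)$ consist of all vertices before $x$.
Let $C(x)\subseteq B(x)$ consist of those that belong to the set immediately above $x$, with $C(x)=\emptyset$ at a root.
The chain rule gives $\Gamma(S,\mathcal F)=\sum_{x\in S}\big(h(x\mid C(x))-h(x\mid B(x))\big)$, a sum of $|S|$ local terms.

For larger sets we use the following reduction.
Suppose that $S\setminus\{v\}$ is partitioned into sets $S_1,\dots,S_k$ that are mutually independent given $v\in S$.
Then $\tau(S)=\sum_i\tau(S_i\cup\{v\})$.
Root the incidence forest at vertices of $S$, with $v$ as one of the roots.
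For $F\in\mathcal F$, let $F_0,\dots,F_q$ be its nonempty intersections with $\{v\},S_1,\dots,S_k$, where $F_0$ contains the vertex immediately above $F$.
Replace $F$ by
\[
F_0,\quad F_1\cup\{v\},\quad\dots,\quad F_q\cup\{v\}.
\]
This detaches subtrees and attaches them below the root $v$, so the result is again a hyperforest.
If $v\in F$, then $F_0=\{v\}$, and the sum of the values of $\tau$ is unchanged.
If $v\notin F$, the sum increases by
\[
h(F)-h(F_0)-\sum_{i\ge1}h(F_i\mid v)=h(v\mid F_0)-h(v\mid F),
\]
where the equality uses conditional independence.
This is a local term, since $|F|\le d+1\le2d$.
Every new set lies in some $S_i\cup\{v\}$.
Hence $\Gamma(S,\mathcal F)$ equals $\sum_i\Gamma(S_i\cup\{v\},\mathcal F_i)$ plus at most $|S|-1$ local terms, for suitable hyperforests $\mathcal F_i$.

If $|S|>d+1$, let $v$ be a centroid of $S$.
Apply the reduction at $v$, with one part for each out-branch and one for $\Ins(v)$.
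Then apply it at each parent $p\in S$ of $v$, to separate the rest of the in-branch containing $p$.
The required independences follow from the moral graph.
These steps produce at most $(d+1)(|S|-1)$ local terms, and leave connected pieces that partition the $|S|-1$ arcs of $S$.
One piece lies in the family of $v$, and so has at most $d+1$ vertices.
Each other piece has at most $\lfloor|S|/2\rfloor\le\frac23(|S|-1)$ arcs.
The recursion therefore has $O(\log n)$ levels, each contributing $O(nd)$ terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
For a $d$-polytree $G$, write $k_G=\kl(P\,\|\,P_G)$, and let $\bar k_G$ be the sample average of $\log(P/P_G)$.
Lemma~\ref{lem:local} and (E2) give $|\bar k_G-k_G|\le\gamma k_G+O(nd\beta\log n)$.
By \eqref{eq:plugin}, the sample average of $-\log P_G$ lies between $\loss(G)$ and $\loss(G)+n\beta$.
So $\loss(G)\le\loss(G')$ implies $\bar k_G\le\bar k_{G'}+n\beta$, and therefore
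\[
(1-\gamma)k_G\le(1+\gamma)k_{G'}+O(nd\beta\log n).
\]
The lemma follows because $\gamma\le1/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tables}]
Write $A_x=\{x\}\cup\pi_{\hat G}(x)$.
The difference $\kl(P\,\|\,\hat P)-\kl(P\,\|\,P_{\hat G})$ is the sum of the conditional divergences of the tables.
By the chain rule, it is at most $\sum_x\kl(P_{A_x}\|\,Q^x)$.
The ratio $\varrho=P_{A_x}/Q^x$ is at most $M=m|\Sigma|^{d+1}$, and
\[
\varrho\log\varrho-\varrho+1\le(9+4\log M)(\sqrt\varrho-1)^2 .
\]
Indeed, for $\varrho\le4$ the left side is at most $(\varrho-1)^2$, and for $\varrho>4$ we have $\varrho\le4(\sqrt\varrho-1)^2$.
Averaging under $Q^x$ gives $\kl(P_{A_x}\|\,Q^x)\le2(9+4\log M)\,\sqhell(P_{A_x},Q^x)$.
By (E1), $\sqhell(P_{A_x},\bar P_{A_x})\le\beta/2$.
Also $\sqhell(\bar P_{A_x},Q^x)\le\frac12\|\bar P_{A_x}-Q^x\|_1\le1/m\le\beta$.
The triangle inequality now gives $\sqhell(P_{A_x},Q^x)\le3\beta$, and we sum over $x$.
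\end{proof}

\subsection{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=|\Sigma|$, $q=\lfloor n/(d+1)\rfloor$ and $\theta=\sqrt{50\eps/q}\le1/2$.
Take $q$ disjoint stars, each consisting of a center with $d$ parents.
All variables other than the centers are independent and uniform.
Fix $\lfloor k/2\rfloor$ disjoint pairs of symbols.
For each star, each value of its parents, and each pair, choose a sign $\xi$.
The center takes the two symbols of the pair with conditional probabilities $(1+\theta\xi)/k$ and $(1-\theta\xi)/k$, and takes an unpaired symbol with probability $1/k$.
There are $N=qk^d\lfloor k/2\rfloor\ge qk^{d+1}/3$ signs.

By the Gilbert--Varshamov bound, there are at least $\exp(N/8)$ sign vectors that pairwise differ in at least $N/4$ places.
Consider two of the corresponding distributions.
Their KL divergence is at most $8q\theta^2=400\eps$, by the $\chi^2$ bound in each star.
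Each differing sign contributes $2k^{-d-1}(1-\sqrt{1-\theta^2})\ge\theta^2k^{-d-1}$ to the squared Hellinger distance in its star.
Since $1-\sqhell$ is multiplicative over stars, the two distributions satisfy
\[
\sqhell\ge1-\exp(-q\theta^2/12)\ge q\theta^2/24>2\eps .
\]
An output within KL divergence $\eps$ of the truth is within squared Hellinger distance $\eps/2$, and so identifies the sign vector.
Fano's inequality gives $400m\eps+\log2\ge\frac23\cdot\frac N8$.
Hence $m=\Omega(N/\eps)=\Omega(nk^{d+1}/(d\eps))$.
\end{proof}

\end{document}
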